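\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{The approximability of the sequential competitive facility location problem under partially binary rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sequential competitive facility location problem (SCFLP) under partially binary rule, in which a leader opens $p$ facilities and a follower answers with $r$ facilities from the same candidate set. For arbitrary positive utilities and every fixed ratio $r/p$, we determine the best possible approximation ratio for the leader's market share, up to universal constant factors. Let $\eps=1-r/p$. If $r<p$, then one linear program and a greedy pass secure a fraction $\eps^2/9$ of the total demand, while no polynomial-time algorithm always reaches $30\eps^2$ times the optimum unless $\mathrm{P}=\mathrm{NP}$. Solving one $r$-median problem exactly raises the guarantee to $\eps/14$, while no polynomial-time algorithm with an NP oracle always reaches $150\eps$ times the optimum unless the polynomial hierarchy collapses. If $r\ge p$, then no positive constant ratio is attainable in polynomial time unless $\mathrm{P}=\mathrm{NP}$. These results also hold under binary rule and, with randomized algorithms, under proportional rule. Finally, the worst-case integrality gap of the extended formulation of Guo, Wang, Chen, and Dai is $\Theta(1/\eps)$ for $r<p$ and infinite for $r\ge p$.
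\end{abstract}

\section{Introduction}

In the sequential competitive facility location problem (SCFLP), two companies enter a market one after the other. The leader commits to $p$ sites. The follower observes them and chooses the $r$ sites that take the most demand away. The leader wants to keep as large a share as possible; see \citet{KP} for a survey.

Variants of the SCFLP differ in how customers divide their demand, and three rules go back to \citet{Hak83,Hak90}. Under binary rule, a customer uses only the most attractive open facility, which gives the $(r|p)$-centroid problem. Under proportional rule, every open facility receives demand in proportion to its utility. Under partially binary rule, only the best facility of each company takes part in this proportional split.

In this paper, we ask how good a leader's solution can be found efficiently, and how much more can be gained from exact solvers for single-level problems. Both answers depend on the leader's relative budget advantage $\eps=1-r/p$, and they have different orders of magnitude.

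\subsection{Solution approaches and known guarantees}

For partially binary rule, \citet{BHR} designed an evolutionary heuristic. \citet{GWCD} gave the first exact method. It is a branch-and-cut algorithm on mixed integer linear programming (MILP) formulations whose cuts are separated by solving $r$-median problems. On most of their instances, the linear programming (LP) bound is within $0.1\%$ of the optimum. For proportional rule, exact methods are due to \citet{QJS} and \citet{XLCD}. The former paper also gives an approximation method, which solves a mixed integer conic program.

On the negative side, \citet{QJS} excluded a constant approximation ratio for their model, which allows pre-existing facilities and arbitrary budgets. The $(r|p)$-centroid problem is $\Sigma_2^p$-hard \citep{NSW}, and so is its planar counterpart, the discrete Voronoi game \citep{BKM}. These results do not say what is achievable for a given ratio $r/p$.

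The closest positive results come from social choice, where a committee of $p$ candidates faces one challenger. Building on the stable lotteries of \citet{CJMW}, \citet{JMW} showed that some committee loses only a fraction $O(1/p)$ of the voters. Better bounds were obtained by \citet{CLRVW} through a minimax argument with convex scores, and by \citet{SNL} through a fixed-point theorem. Summing over $r$ challengers in the proof of \citet{SNL} shows that, for every $\beta\in[0,1]$, some committee keeps a fraction $1-(1-\beta)^p-r\beta$. The best $\beta$ gives order $\eps^2$. We shall see that the true worst-case share has order $\eps$, and that $\eps^2$ is the limit of polynomial-time computation unless $\mathrm P=\mathrm{NP}$.

\subsection{Contributions}

We consider arbitrary positive utilities, a common candidate set, and no pre-existing facilities. Our results are as follows.
\begin{enumerate}
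\item For $r<p$, we give a polynomial-time algorithm that secures a share $\eps^2/9$, and an algorithm that solves one $r$-median problem and secures $\eps/14$.
\item For every fixed $r/p<1$, we prove that ratio $30\eps^2$ is NP-hard to attain. For every fixed $r/p\ge1$, so is any positive constant ratio. Thus a solution with a share of order $\eps$ always exists, but finding one is NP-hard. This is the main technical result.
\item For every fixed $r/p<1$, we prove that an NP oracle, such as an MILP solver, does not give ratio $150\eps$ in polynomial time unless the polynomial hierarchy collapses. In the worst case, polynomially many MILP calls are therefore no better than one $r$-median call, up to a constant factor.
\item We show that the worst-case integrality gap of the extended formulation of \citet{GWCD} lies between $1/(2\eps)$ and $14/\eps$ for $r<p$, and is infinite otherwise.
\end{enumerate}
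The first three results hold for all three rules, with randomized algorithms under proportional rule.

\subsection{Organization and Notations}

Section~\ref{s:form} states the problem and the main theorem. Section~\ref{s:alg} presents the algorithms, and Section~\ref{s:gap} treats the integrality gap. Sections~\ref{s:np} and~\ref{s:sigma} contain the two reductions, and Section~\ref{s:conc} concludes. We write $[n]=\{1,\dots,n\}$ and $(a)^+=\max\{a,0\}$. A maximum over the empty set is $0$.

\section{Problem formulation}\label{s:form}

There are $m$ customers with demands $w_i>0$, normalized so that $\sum_iw_i=1$. There are $n\ge\max\{p,r\}$ sites, available to both companies, and $p,r\ge1$. Site $j$ has utility $v_{ij}>0$ for customer $i$, and all data are rational. Suppose that the leader opens $S$ and the follower opens $T$, where the two sets may intersect. Under partially binary rule, the leader receives the fraction
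\begin{equation}\label{e:h}
h_i(S,T)=\frac{\max_{j\in S}v_{ij}}{\max_{j\in S}v_{ij}+\max_{j\in T}v_{ij}}
\end{equation}
of the demand of customer $i$. Under proportional rule, the maxima in \eqref{e:h} become sums. Under binary rule, the company with the larger maximum receives everything, and ties either go to the leader or are split equally. The SCFLP is
\[
\OPT=\max_{|S|=p}V(S),\quad\text{where}\quad V(S)=\min_{|T|=r}g(S,T),\quad g(S,T)=\sum_{i=1}^mw_ih_i(S,T).
\]
Extra sites never hurt their owner, so a set with too few sites may be completed arbitrarily. An algorithm has \emph{ratio} $c$ if it always returns $S$ with $V(S)\ge c\cdot\OPT$. Let $\theta=r/p$ and $\eps=1-\theta$.

\begin{theorem}\label{t:main}
The following statements hold under each of the three rules.
\begin{enumerate}
\item[(i)] If $r<p$, then a solution with $V(S)\ge\eps^2/9$ can be found in polynomial time. With one call to an exact $r$-median solver, a solution with $V(S)\ge\eps/14$ can be found in polynomial time. Under proportional rule, the algorithms are randomized and succeed with probability at least $1-2^{-n}$.
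\item[(ii)] Fix a rational $\theta>0$, consider instances with $r=\theta p$, and assume $\mathrm P\ne\mathrm{NP}$. If $\theta<1$, then no polynomial-time algorithm has ratio $30\eps^2$. If $\theta\ge1$, then none has a positive constant ratio.
\item[(iii)] Fix a rational $\theta\in(0,1)$, consider instances with $r=\theta p$, and assume $\Sigma_2^p\ne\mathrm P^{\mathrm{NP}}$. Then no polynomial-time algorithm with an NP oracle has ratio $150\eps$.
\end{enumerate}
\end{theorem}

Since $\OPT\le1$, the shares in (i) are also ratios. Our reductions are deterministic. Hence (ii) and (iii) extend to randomized algorithms under the assumptions $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $\Sigma_2^p\not\subseteq\mathrm{BPP}^{\mathrm{NP}}$, respectively.

In both reductions, every site has an integer \emph{level} $\ell\ge0$ for every customer. Its utility is $\Lambda^\ell$, where $\Lambda=\lceil(p+r)/\delta\rceil$ and $\delta>0$ is small. All three rules then have the following properties.
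\begin{enumerate}
\item[(R1)] If the follower's best level for customer $i$ exceeds the leader's, then $h_i\le\delta$.
\item[(R2)] Suppose that the leader has a site of level at least $\ell$. If the follower has no site above level $\ell$ and at most $\nu$ sites of level $\ell$, then $h_i\ge1/(1+\nu+\delta)$.
\end{enumerate}

\section{Two algorithms based on a single median problem}\label{s:alg}

In this section, we prove Theorem~\ref{t:main}(i). Suppose that each customer $i$ has a strict order $\succ_i$ on the sites. Let $M(S,T)$ be the total demand of the customers whose first site in $S\cup T$ belongs to $S$. Under binary or partially binary rule, we order the sites by utility and break ties arbitrarily, so that
\begin{equation}\label{e:gM}
g(S,T)\ge M(S,T)/2.
\end{equation}

\subsection{The auxiliary median problem}

Let $0<\lambda\le1/2$ and $q=1/(2\lambda)\ge1$. For $x\ge0$ with $\sum_jx_j=q$, define the scores
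\[
c_{ij}=\Big(1-\sum_{j'\succeq_ij}x_{j'}\Big)^+,\qquad \bar c_{ij}=\Big(1-\sum_{j'\succ_ij}x_{j'}\Big)^+.
\]
The next lemma is a piecewise linear version of the minimax arguments of \citet{JMW} and \citet{CLRVW}.

\begin{lemma}\label{l:lp}
A polynomial-size LP yields $x$ with $\sum_iw_ic_{ij}\le\lambda$ for all $j\in[n]$.
\end{lemma}
\begin{proof}
Each function $L_j(x)=\sum_iw_ic_{ij}$ is convex, and minimizing $\max_jL_j(x)$ is an LP with $O(mn)$ variables and constraints. For each $i$, the sum $\sum_jx_jc_{ij}$ is a lower Riemann sum of $\int_0^q(1-z)^+dz=1/2$. Let $y$ range over probability vectors. The minimax theorem gives
\[
\min_x\max_jL_j(x)=\max_y\min_x\sum_jy_jL_j(x)\le\max_y\sum_jy_jL_j(qy)\le\frac1{2q}.\qedhere
\]
\end{proof}

Fix this $x$, and let $F(S)=\sum_iw_i\max_{j\in S}c_{ij}$ and $\bar F(S)=\sum_iw_i\max_{j\in S}\bar c_{ij}$. Then $F\le\bar F$, and for all $S$ and all $T$ with $|T|=r$,
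\begin{equation}\label{e:pot}
F(T)\le r\lambda,\qquad M(S,T)\ge\bar F(S)-F(T).
\end{equation}
The first inequality follows from Lemma~\ref{l:lp}. For the second, note that $j'\succ_ij$ implies $c_{ij'}\ge\bar c_{ij}$. Thus a customer who is not counted in $M(S,T)$ contributes at most $0$ to the right-hand side, and any other customer $i$ contributes at most $w_i$.

\begin{lemma}\label{l:greedy}
Suppose that $\bar F(S_0)\ge1-u$, and that $S$ is obtained by adding $d$ sites to $S_0$, each maximizing the increase of $\bar F$. Then $\bar F(S)\ge1-u/(1+d\lambda u)$.
\end{lemma}
\begin{proof}
Let $a_i$ be the best score $\bar c_{ij}$ of customer $i$ in the current set. The sum $\sum_jx_j(\bar c_{ij}-a_i)^+$ is an upper Riemann sum of $\int_0^q(1-a_i-z)^+dz=(1-a_i)^2/2$. Hence adding site $j$ with probability $x_j/q$ gives an expected increase of at least $\lambda\sum_iw_i(1-a_i)^2\ge\lambda(1-\bar F)^2$. A greedy step therefore takes the residual $z=1-\bar F$ to at most $z-\lambda z^2\le z/(1+\lambda z)$. The last map is increasing, and its $d$-fold iterate is $z/(1+d\lambda z)$.
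\end{proof}

\subsection{The two guarantees}

\begin{proposition}\label{p:alg}
Let $r<p$. One can find in polynomial time a set $S$ of $p$ sites with $M(S,T)\ge\eps^2/4$ for all $T$ of size $r$. With one $r$-median call, the bound becomes $4\eps/27$.
\end{proposition}
\begin{proof}
For the first algorithm, take $\lambda=(p-r)/(p(p+r))$, $S_0=\varnothing$, and $d=p$. By \eqref{e:pot} and Lemma~\ref{l:greedy},
\[
M(S,T)\ge\frac{p\lambda}{1+p\lambda}-r\lambda=\frac{(p-r)^2}{2p(p+r)}\ge\frac{\eps^2}4.
\]

For the second, take $\lambda=1/(3r)$ and let $S_0$ maximize $F$ over all sets of $r$ sites. This is an $r$-median problem with costs $w_i(1-c_{ij})$. Put $u=1-F(S_0)\ge2/3$ and $d=p-r$. Every $T$ of size $r$ has $F(T)\le1-u$, so
\[
M(S,T)\ge u-\frac u{1+d\lambda u}=\frac{d\lambda u^2}{1+d\lambda u}\overset{(a)}\ge\frac{4(p-r)}{6p+21r}\ge\frac{4\eps}{27},
\]
where (a) holds because the preceding expression increases with $u$.
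\end{proof}

Together with \eqref{e:gM}, this proves Theorem~\ref{t:main}(i) for binary and partially binary rules. Proportional rule is treated in Appendix~\ref{a:prop}.

\section{Strength of the extended formulation}\label{s:gap}

Under partially binary rule, the LP relaxation of formulation (EF) of \citet{GWCD} is
\begin{align*}
\LP=\max\Big\{\eta:\ &\sum_jx_j=p,\quad 0\le z_{ij}\le x_j\le1\ \ \forall\,i,j,\quad\sum_jz_{ij}\le1\ \ \forall\,i,\\
&\eta\le\sum_iw_i\sum_jh_i(\{j\},T)z_{ij}\ \ \forall\,T\text{ with }|T|=r\Big\}.
\end{align*}

\begin{theorem}\label{t:gap}
Fix $p$ and $r$. The supremum of $\LP/\OPT$ over all instances lies in $[1/(2\eps),14/\eps]$ if $r<p$, and is infinite if $r\ge p$.
\end{theorem}
\begin{proof}
The upper bound follows from $\LP\le1$ and Theorem~\ref{t:main}(i).

Next, every instance has $\LP\ge\frac12\min\{1,p/r\}$. Indeed, $g(S,T)+g(T,S)=1$, so the matrix game in which both players choose $r$ sites has value $1/2$. Draw a set from an optimal mixed strategy. Complete it to $p$ sites if $p\ge r$, and otherwise keep $p$ of its sites at random. Each customer's favorite site in the drawn set survives with probability $\min\{1,p/r\}$. Averaging the corresponding integer points $(x,z)$ gives the bound.

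Finally, let $m=n$, $w_i=1/n$, and $v_{ij}=n^{-((j-i)\bmod n)}$. Any $S$ divides the cycle of customers into $p$ arcs, where the arc of $j\in S$ consists of the customers $j,j-1,\dots$ who like $j$ best in $S$. The follower opens $j-1$ for each of the $\min\{p,r\}$ longest arcs. Every customer of such an arc other than $j$ then has $h_i\le1/n$. Hence $\OPT\le(\eps)^++(p+1)/n$, and we let $n\to\infty$.
\end{proof}

The upper bound used only $\LP\le1$. Section~\ref{s:sigma} shows that, for fixed $r/p$, no bound computable in polynomial time with an NP oracle has a smaller worst-case order, unless the polynomial hierarchy collapses.

We do not use the convex hull description in Theorem~4.3 of \citet{GWCD}, which fails in general. For example, let $m=n=3$, $w_i=1/3$, $v_{ii}=1$, $v_{ij}=2$ for $i\ne j$, and $T=[3]$. Then $g(S,T)\le(7+|S|)/18$ for every $S$. So the convex hull requires $\eta\le17/36$ at $x=(\frac12,\frac12,\frac12)$, while their inequalities allow $\eta=1/2$. This does not affect the validity of their formulations.

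\section{A matching bound for polynomial-time algorithms}\label{s:np}

We now prove Theorem~\ref{t:main}(ii). The square arises as follows. Suppose that, at some level, each site attracts a fraction $z/p$ of the customers. If the leader's $p$ sites overlap like independent sets, then they reach a fraction $1-e^{-z}$. A follower who can choose \emph{disjoint} sets inside this union reaches $\theta z$, which is enough once $z$ exceeds about $2\eps$. Below that point, the follower gives up a fraction $\eps$ of the customers. The leader is left with about $2\eps^2$.

We make disjointness available only to a player who knows a solution of a hard problem, using partition systems in the manner of \citet{Fei}. The difficulty is that the leader can open every site designed for the follower. The family of sites must contain answers to its own members, yet remain too poor for the leader to avoid overlaps.

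\subsection{Label cover and blocks}

A \emph{label cover} instance consists of a biregular bipartite multigraph with sides $U$ and $Y$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_f:\Sigma\to\Gamma$ for each edge $f$. The \emph{value} of a labeling $(a,b)\in\Sigma^U\times\Gamma^Y$ is the fraction of edges $f=(u,y)$ with $\pi_f(a_u)=b_y$.

\begin{theorem}[\citealp{ALMSS,Raz,Fei}]\label{t:lc}
For every $s>0$, it is NP-hard to distinguish instances that have a labeling of value $1$ from instances in which all labelings have value at most $s$. This holds with degrees and alphabet sizes bounded in terms of $s$.
\end{theorem}

Fix integers $k\ge2$ and $K$. A \emph{block} is a tuple $e=(y;f_1,\dots,f_k)$, where $y\in Y$ and $f_1,\dots,f_k$ are edges at $y$, possibly repeated. Let $\CE$ be the set of blocks, and let $\E_e$ denote the average over $\CE$. For $\sigma\in[k]$, the \emph{slot} $(e,\sigma)$ belongs to the endpoint of $f_\sigma$ in $U$, and it \emph{reads} a label $a$ as $\pi_{f_\sigma}(a)$. Each vertex of $U$ owns $\Delta=k|\CE|/|U|$ slots.

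Suppose that each $u\in U$ has a list (a multiset) of labels, which its slots inherit. Suppose also that each $y$ has a nonempty set $\Gamma_y\subseteq\Gamma$ of allowed labels. A block is \emph{crowded} if the lists of its $k$ slots have more than $K$ entries in total. It is \emph{revealing} if it is not crowded and two different slots read entries of their lists as the same allowed label.

\begin{lemma}\label{l:decode}
If at least a fraction $\delta$ of the blocks are revealing, then some labeling with $b_y\in\Gamma_y$ for all $y$ has value at least $\delta/(kK)^2$.
\end{lemma}
\begin{proof}
Draw $a_u$ and $a'_u$ independently from the list of $u$, or arbitrarily if it is empty. Each $y$ draws an incident edge $f'=(u',y)$. It takes $b_y=\pi_{f'}(a'_{u'})$ if this label is allowed, and any allowed label otherwise. For a random edge $f$, the pair $(f,f')$ is distributed like any two fixed positions of a random block. Some pair of positions is the revealing pair in at least a fraction $\delta/k^2$ of the blocks. In each such block, the two required entries are drawn with probability at least $1/K^2$.
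\end{proof}

\subsection{The instance}

Fix a small rational $\delta>0$. Put $\rho=1-\delta$, $\beta=\min\{1,1/\theta\}$, $\gamma=\beta/3$, and $\tau_\ell=\rho^{\ell-1}$. Choose $D$ with $\tau_D<\min\{\delta\theta,\gamma\}$, and let $\ell^*<D$ be the largest index with $\tau_{\ell^*}\ge\gamma$. Define
\[
C=\lceil1/(\theta\delta)\rceil,\quad W=\lceil C/\delta\rceil,\quad Q=D^2(DW+C)^D,\quad t=\lceil D/(\delta^3\tau_D^2)\rceil.
\]
Take $k$ so large that
\begin{equation}\label{e:k}
\frac Qk\le\delta,\qquad\frac k{k-1}\Big(1+\frac D{k-1}\Big)^D\le\frac1\rho.
\end{equation}
Let $K=Ck$, and apply Theorem~\ref{t:lc} with $s<\delta/(kK)^2$. After taking disjoint copies of the instance, we may assume that $|U|$ is large and that $r=|U|/t$ and $p=r/\theta$ are integers.

\paragraph{Customers.}
Let $\Omega$ be the probability space of pairs $\omega=(\xi,\zeta)$ with independent coordinates. Here $\xi_b$ is uniform on $[k]$ for $b\in\Gamma$, and $\zeta_{b,\sigma}$ is a bit with mean $\gamma/k$ for $b\in\Gamma$ and $\sigma\in[k]$. There is one customer $(e,\omega)$ for each $e\in\CE$ and $\omega\in\Omega$, with demand $\Pr[\omega]/|\CE|$. Put
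\[
P(b,\sigma)=\{\xi_b=\sigma\},\qquad Z(b,\sigma)=\{\zeta_{b,\sigma}=1\}.
\]
We call the sets $P(b,\sigma)$ \emph{pieces}. For a fixed $b$, they partition $\Omega$.

\paragraph{Regions.}
Let $\CR_1=\{\varnothing,\Omega\}$. For $\ell<D$, let $\CR_{\ell+1}$ consist of all sets
\begin{equation}\label{e:region}
\bigcup_{(b,\sigma)\in I}Z(b,\sigma)\ \cup\ \bigcup_{j=1}^J(P_j\cap R_j),
\end{equation}
where $I$ contains at most one pair for each $b$, $0\le J\le K$, $R_j\in\CR_\ell$, and $P_1,\dots,P_J$ are pieces none of which appears more than $W$ times. Members of these families are called \emph{regions}.

\paragraph{Sites.}
A \emph{component} consists of a vertex $u\in U$, a label $a\in\Sigma$, and sets $B(1),\dots,B(D)\subseteq\Omega$ for every slot of $u$. There are two kinds. Let $(e,\sigma)$ be a slot of $u$ that reads $a$ as $b$.
\begin{itemize}
\item In a \emph{regular} component, $B(\ell)=P(b,\sigma)\cap R_\ell$. The region $R_\ell\in\CR_\ell$ is chosen freely for each slot and each $\ell$.
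\item In a \emph{special} component, $B(\ell^*)=Z(b,\sigma)$, and $B(\ell)=\varnothing$ for $\ell\ne\ell^*$.
\end{itemize}
Write $A(\ell)=\bigcup_{\ell'\ge\ell}B(\ell')$. The \emph{load} of a component at level $\ell$ is the average of $k\Pr[A(\ell)]$ over its $\Delta$ slots, a number in $[0,1]$. A \emph{site} is any $t$-tuple of components whose average load at level $\ell$ is at most $\tau_\ell$ for every $\ell\in[D]$. Its level for customer $(e,\omega)$ is the largest $\ell$ such that $\omega\in B(\ell)$ for one of its components in a slot of $e$. The level is $0$ if there is no such $\ell$.

Each vertex has a constant number of components, so the instance can be built in polynomial time. It has at least $|U|^t\ge\max\{p,r\}$ sites.

Let $S$ be a set of sites. An \emph{occurrence} in block $e$ is a component of a site of $S$, counted with multiplicity, together with one of its slots in $e$. We write $A_o(\ell)$ and $B_o(\ell)$ for the sets of occurrence $o$. From $\Delta|U|=k|\CE|$ and $|U|=rt$, we obtain
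\begin{equation}\label{e:count}
\E_e[\text{number of occurrences in }e]=\frac{k|S|}r,\qquad\E_e\sum_{o\text{ in }e}\Pr[A_o(\ell)]\le\frac{\tau_\ell|S|}r.
\end{equation}
The labels of the components of $S$ form lists at the vertices of $U$. We call $S$ \emph{informed} if at least a fraction $\delta$ of the blocks are revealing for these lists, with $\Gamma_y=\Gamma$. This can be tested in polynomial time.

\subsection{Analysis of the reduction}

We need two facts about regions, proved in Appendices~\ref{a:union} and~\ref{a:indep}. The first says that, without a common label, sets overlap almost as much as independent sets. The second says that a regular component cannot aim at many sets $Z(b,\sigma)$ with the same $b$.

\begin{lemma}\label{l:union}
Let each set $A_j$ be either $Z(b_j,\sigma_j)$ or the intersection of $P(b_j,\sigma_j)$ with a union of regions. If $b_j=b_{j'}$ implies $\sigma_j=\sigma_{j'}$, then
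\[
\Pr\Big[\bigcup_jA_j\Big]\le1-\exp\Big(-\rho^{-1}\sum_j\Pr[A_j]\Big).
\]
\end{lemma}

\begin{lemma}\label{l:indep}
Let $A$ be the intersection of a piece with a union of at most $D$ regions. Let $X=\bigcup_{\sigma\in H}Z(b,\sigma)$, where $b\in\Gamma$ and $H\subseteq[k]$. Then $\Pr[A\cap X]\le\Pr[A]\Pr[X]+Q/k^2$.
\end{lemma}

In the next two propositions, we assume that there is a labeling $(a,b)$ of value $1$.

\begin{proposition}\label{p:follow}
Let $\varphi=\min\{1,\theta\rho^3\}$. If $|S|=p$ and $S$ is not informed, then $V(S)\le2(1-\varphi)^2+6\delta$.
\end{proposition}
\begin{proof}
\emph{Step 1: the sets to be covered.} Call a block \emph{bad} if it is crowded or revealing. By \eqref{e:count} and Markov's inequality, at most a fraction $2\delta$ of the blocks are bad. In any other block, call a piece \emph{overused} if it is the piece of more than $W$ regular occurrences. The overused pieces of the block have total probability at most $K/(Wk)\le\delta$. An occurrence is \emph{tame} if its block is not bad and it is not a regular occurrence with an overused piece.

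Let $R_e(\ell)$ be the union of $B_o(\ell)$ over the tame occurrences in $e$. Then $R_e(\ell)\in\CR_{\ell+1}$ for $\ell<D$. Indeed, the conditions on $I$, on $J$, and on the pieces in \eqref{e:region} hold because a block with tame occurrences is neither revealing nor crowded, and overused pieces are omitted.

Let $\mu_\ell=\E_e\Pr[\bigcup_{\ell'\ge\ell}R_e(\ell')]$. Lemma~\ref{l:union} applies to the nonempty sets $A_o(\ell)$ of the tame occurrences in each block. By Jensen's inequality, \eqref{e:count}, and $1-e^{-z}\le z/(1+z/2)$ for $z\ge0$,
\begin{equation}\label{e:mu}
\mu_\ell\le1-\exp\Big(-\frac{\tau_\ell}{\theta\rho}\Big)\le\frac{\tau_\ell}{\theta\rho+\tau_\ell/2}.
\end{equation}
Call a level $\ell\in[D-1]$ \emph{tight} if $\theta\rho+\tau_\ell/2<\rho^{-2}$. The tight levels form a final segment of $[D-1]$. The last expression in \eqref{e:mu} increases with $\tau_\ell$, so
\begin{equation}\label{e:tight}
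\begin{aligned}
&\mu_\ell\le\rho\tau_{\ell+1}&&\text{if $\ell$ is not tight},\\
&\varphi\mu_\ell\le\rho\tau_{\ell+1}\ \text{ and }\ \mu_\ell\le2(1-\varphi)&&\text{if $\ell$ is tight}.
\end{aligned}
\end{equation}

\emph{Step 2: the follower's sites.} For each $u$, form the regular component with label $a_u$ and with regions $R_1=\Omega$ and $R_{\ell+1}=R_e(\ell)$ in each of its slots $(e,\sigma)$. Independently with probability $1-\varphi$, \emph{truncate} the component by setting $R_{\ell+1}=\varnothing$ for all tight $\ell$. Then divide the $|U|$ components uniformly at random into $r$ tuples of size $t$.

All slots of a block at $y$ read these labels as $b_y$, so their pieces partition $\Omega$. Hence, before truncation, the average load of the components at level $\ell+1$ is at most $\mu_\ell$. A truncated component has load $0$ at level $\ell+1$ when $\ell$ is tight. By \eqref{e:tight}, the average load of a tuple at level $\ell+1$ therefore has expectation at most $\rho\tau_{\ell+1}\le\tau_{\ell+1}-\delta\tau_D$.

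The $t$ loads in a tuple lie in $[0,1]$. Their covariances are nonpositive, since the vertices are sampled without replacement and the truncations are independent. Their average thus has variance at most $1/t$. The constraint at level $1$ always holds, because $\tau_1=1$. By Chebyshev's inequality, a tuple fails to be a site with probability at most $D/(t\delta^2\tau_D^2)\le\delta$. The follower opens the tuples that are sites.

\emph{Step 3: the leader's share.} Assign customer $(e,\omega)$, where $e$ is a block at $y$, to the vertex that owns slot $(e,\xi_{b_y})$. Each vertex receives demand $1/|U|$. We set aside the following customers.
\begin{itemize}
\item Those in bad blocks or overused pieces. Their demand is at most $3\delta$.
\item Those for whom the leader's best level is $D$. By \eqref{e:count}, their demand is at most $\tau_D/\theta\le\delta$.
\item Those who lie in $R_e(\ell)$ for a tight $\ell$ and whose vertex has a truncated component. By \eqref{e:tight} at the first tight level, their expected demand is at most $2(1-\varphi)^2$.
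\item Those whose vertex is in a tuple that is not a site. Their expected demand is at most $\delta$.
\end{itemize}
Let $\ell$ be the leader's best level for any other customer. Either $\ell=0$, or $\ell\in[D-1]$ and $\omega\in R_e(\ell)$. In both cases, the component of the assigned vertex gives the follower level at least $\ell+1$. Property (R1), applied to a best outcome of the random choices, completes the proof.
\end{proof}

\begin{proposition}\label{p:lead}
Let $m_0=2\gamma(1-e^{-\gamma})-\delta>0$. Then $\OPT\ge m_0^2/((1+\delta)m_0+\gamma/\rho)$.
\end{proposition}
\begin{proof}
Choose $\beta|U|$ vertices, and group their special components with labels $a_u$ into $\beta r\le p$ tuples. These tuples are sites, since their load is $\gamma$ up to level $\ell^*$ and $0$ above it. The leader opens them.

For a block $e$ at $y$, let $H_e$ be the set of positions owned by chosen vertices, so that $\E_e|H_e|=\beta k$. The leader has level at least $\ell^*$ on $X_e=\bigcup_{\sigma\in H_e}Z(b_y,\sigma)$. Let $\psi=1-(1-\gamma/k)^k\ge1-e^{-\gamma}$. By concavity, $\psi|H_e|/k\le\Pr[X_e]\le\psi$.

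Let $T$ be any set of $r$ sites. Only its regular occurrences reach level $\ell^*+1$. By Lemma~\ref{l:indep}, \eqref{e:count}, and \eqref{e:k},
\[
\E_e\sum_{o\text{ of }T\text{ in }e}\Pr[A_o(\ell^*+1)\cap X_e]\le\psi\tau_{\ell^*+1}+Q/k\le\psi\gamma+\delta.
\]
Let $G$ be the set of customers with $\omega\in X_e$ for whom $T$ has no level above $\ell^*$. Its demand is $w(G)\ge\psi(\beta-\gamma)-\delta\ge m_0$. Let $\nu_i$ count the sites of $T$ of level $\ell^*$ for customer $i$. Then $\sum_iw_i\nu_i\le\tau_{\ell^*}\le\gamma/\rho$ by \eqref{e:count}. Property (R2) and the Cauchy--Schwarz inequality show that the leader receives at least
\[
\sum_{i\in G}\frac{w_i}{1+\nu_i+\delta}\ge\frac{w(G)^2}{(1+\delta)w(G)+\gamma/\rho}.
\]
This bound increases with $w(G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
As $\delta\to0$, the bound of Proposition~\ref{p:follow} tends to $2((\eps)^+)^2$. The bound of Proposition~\ref{p:lead} tends to a positive number that depends only on $\theta$. For $\theta\le1$ we have $\gamma=1/3$, and this number exceeds $0.068>1/15$.

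Suppose that an algorithm has ratio $30\eps^2$ with $\theta<1$, or a positive constant ratio with $\theta\ge1$. Fix $\delta$ small enough. If there is a labeling of value $1$, then the two propositions force the output of the algorithm to be informed. If all labelings have value at most $s$, then no set is informed, by Lemma~\ref{l:decode}. Testing the output thus decides the problem of Theorem~\ref{t:lc}.
\end{proof}

Proposition~\ref{p:follow} alone shows that, for fixed $\theta<1$ and $c>2$, it is NP-hard to guarantee a share $c\eps^2$ of the total demand. A share $\eps/14$ nevertheless always exists.

\section{A matching bound for algorithms with an NP oracle}\label{s:sigma}

An NP oracle can find the labeling hidden in Section~\ref{s:np}. We therefore use a version of label cover in which the leader first fixes some Boolean \emph{outer variables}. Each $y\in Y$ comes with a tuple of outer variables of bounded length. For an assignment $X$, the string of their values is denoted by $X(y)$. Each label $b$ determines a string $\alpha_y(b)$ of the same length, and every such string arises from some label. We call these strings \emph{patterns}. A labeling \emph{respects} $X$ if $\alpha_y(b_y)=X(y)$ for all $y$. The following lemma is derived from known results in Appendix~\ref{a:lc2}.

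\begin{lemma}\label{l:lc2}
For every $s>0$, it is $\Sigma_2^p$-hard to distinguish the following cases, even if $|Y|\le|U|$ and the degrees, alphabet sizes, and pattern lengths are bounded in terms of $s$.
\begin{itemize}
\item[] \emph{Yes:} for some $X^*$, every labeling that respects $X^*$ has value at most $s$.
\item[] \emph{No:} every $X$ is respected by a labeling of value $1$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{t:sigma}
Fix rationals $\theta\in(0,1]$ and $\delta\in(0,1/100]$. Under each of the three rules, it is $\Sigma_2^p$-hard to distinguish $\OPT\ge0.007$ from $\OPT\le\eps+4\delta$ on instances with $r=\theta p$.
\end{theorem}
\begin{proof}
\emph{The instance.} We use blocks with $k=2$ and $K=\lceil4/\delta^2\rceil$, and apply Lemma~\ref{l:lc2} with $s<\delta/(2K)^2$. Take disjoint copies of the graph, sharing the outer variables, so that $p=|Y|\ge2/\delta$ and $r=\theta p$ is an integer. Let $t=\lceil|U|/(\delta p)\rceil$ and $N=\lceil p/\delta\rceil$.

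A \emph{point} is a pair $(e,\xi)$ with $e\in\CE$ and $\xi\in\{1,2\}^{\Gamma\cup\{0\}}$, where $0$ is a new index. It lies \emph{at} $y$ if $e$ is a block at $y$. A customer consists of a point, an offset $o_\alpha\in\mathbb Z_N$ for each pattern $\alpha$, and one more offset $o_*\in\mathbb Z_N$. All customers have equal demand.

A \emph{part} is a set of points together with a pattern. Its \emph{mass} is the fraction of all points that it contains. Every site has a \emph{phase} $\phi\in\mathbb Z_N$, and there are four kinds of sites.
\begin{itemize}
\item A \emph{primary} site is a pair $(y,X(y))$ induced by some assignment $X$. It has phase $0$ and one part, namely all points at $y$ with pattern $X(y)$. Two primary sites \emph{clash} if no single assignment induces both, as in the consistency graph of \citet{FGLSS}.
\item A \emph{pair} site is given by two clashing primary sites, some $\sigma\in\{1,2\}$, and any phase. Its two parts are the parts of those sites, restricted to $\xi_0=\sigma$.
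\item A \emph{proof} site is given by any phase and a set of at most $2|\CE|/p$ pairs (slot, label), which involve at most $t$ distinct pairs (vertex, label). If slot $(e,\sigma)$ of a block at $y$ reads its label as $b$, it contributes the part $\{(e,\xi):\xi_b=\sigma\}$ with pattern $\alpha_y(b)$.
\item A \emph{background} site is given by its phase alone.
\end{itemize}
A background site has level $1+((\phi+o_*)\bmod N)$. Any other site has as its level the maximum of $N+1+((\phi+o_\alpha)\bmod N)$ over the patterns $\alpha$ of its parts that contain the customer's point. The parts of such a site have total mass at most $1/p$. Since $|\CE|/p$ and the number of patterns are constants, the instance has polynomial size.

\emph{The No case.} Given $S$ with $|S|=p$, we build a pool of answers. It contains one arbitrary background site. For each non-primary site of $S$, it contains the same site with its phase increased by $1$. Take a maximal matching of clashing primary sites in $S$. For each matched pair, add its two pair sites of phase $1$.

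The set $S'$ of unmatched primary sites has no clash, so one assignment $X$ induces all of them. Take a labeling of value $1$ that respects $X$. Use it to label all slots of the blocks at the vertices $y$ of $S'$; there are $2|S'||\CE|/p$ such slots. Sort them by their vertices in $U$, and pack them in this order into proof sites of phase $1$, starting a new site only when a limit forces it. At most $|S'|$ sites are closed by the limit on slots. Any other closed site contains the last slots of $t$ vertices, so there are at most $|U|/t\le\delta p$ of those. The pool therefore has at most $p+\delta p+2\le(1+2\delta)p$ sites.

Every part of a site of $S$ is now covered by parts in the pool with the same pattern and the next phase. So the pool has a strictly higher level than $S$ for a customer, unless the relevant residue $(\phi+o_\alpha)\bmod N$ or $(\phi+o_*)\bmod N$ of some site of $S$ equals $N-1$. The exceptions have demand at most $p/N\le\delta$. Let the follower open $r$ random sites of the pool, or all of it if it is smaller. By (R1),
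\[
V(S)\le1-\frac{\theta(1-\delta)}{1+2\delta}+\delta\le\eps+4\delta.
\]

\emph{The Yes case.} The leader opens the $p$ primary sites $(y,X^*(y))$. Let $T$ have $r\le p$ sites, of which $xp$ are proof sites. A part at $y$ of a pair site or proof site of $T$ is \emph{dangerous} if its pattern is $X^*(y)$. A pair site has at most one dangerous part. Thus the dangerous parts of pair sites have total mass at most $(1-x)/2$.

The labels used by the proof sites form lists of average length at most $pt/|U|\le2/\delta$. Hence at most a fraction $\delta$ of the blocks are crowded. Let $\Gamma_y=\{b:\alpha_y(b)=X^*(y)\}$. By Lemma~\ref{l:decode}, less than a fraction $\delta$ of the blocks are revealing.

Let $n_e$ count the dangerous parts of proof sites in block $e$, so that $\E_en_e\le2x$. If $e$ is neither crowded nor revealing, then distinct dangerous parts of proof sites in $e$ use distinct coordinates of $\xi$. They cover at most a fraction $1-2^{-n_e}\le(1+n_e)/4$ of its points. Altogether, the dangerous parts cover mass at most
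\[
2\delta+\frac{1+2x}4+\frac{1-x}2=\frac34+2\delta.
\]
The set $G$ of remaining points has mass at least $0.23$.

Let $\nu$ count the parts of $T$ that contain a given point; its average is at most $1$. Consider a point of $G$ at $y$. Apart from a possible copy of the leader's own site, these parts have patterns other than $X^*(y)$. Their offsets are therefore independent of the leader's. By a union bound, the leader's level exceeds all of theirs with probability at least
\[
\frac1N\sum_{j=1}^N\Big(1-\frac{\nu j}N\Big)^+\ge\frac1{2(\nu+1)}-\frac1N.
\]
In that event, (R2) gives $h_i\ge1/3$. By the Cauchy--Schwarz inequality and $1/N\le\delta^2/2$, the leader receives at least
\[
\frac13\Big(\frac{0.23^2}{2\cdot1.23}-\frac1N\Big)\ge0.007.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(iii)]
Take $\delta=\eps/100$. In the Yes case, an algorithm with ratio $150\eps$ returns $S$ with $V(S)\ge1.05\eps$. In the No case, every $S$ has $V(S)\le1.04\eps$. One more NP query decides whether $V(S)\le1.04\eps$, so $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.
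\end{proof}

The same argument applies to upper bounds. For fixed $\theta<1$, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no MILP constructible in polynomial time has an optimal value that always lies between $\OPT$ and $\OPT/(150\eps)$.

\section{Conclusions}\label{s:conc}

We have studied the SCFLP with arbitrary utilities and a common candidate set, for each fixed $r/p<1$. Under the stated complexity assumptions, the best approximation ratio has order $(1-r/p)^2$ in polynomial time and order $1-r/p$ with an NP oracle. A single $r$-median problem accounts for the difference. The same construction gives the worst-case order of the integrality gap of the extended formulation.

The constants in our upper and lower bounds do not match. The hard instances also use general utilities, so they do not explain the very small gaps that \citet{GWCD} observed on random planar instances.

\appendix

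\section{Proof of Theorem~\ref{t:main}(i) under proportional rule}\label{a:prop}

Write $v_i(S)=\sum_{j\in S}v_{ij}$. Draw customer $i$ with probability $w_i$. Then order the sites by drawing them without replacement, with probabilities proportional to $v_{ij}$. Given $i$, the first site of $S\cup T$ belongs to $S$ with probability
\[
\frac{v_i(S)}{v_i(S\cup T)}\le\frac{2v_i(S)}{v_i(S)+v_i(T)}=2h_i(S,T).
\]
Let $\eta=\eps^2/200$. Sample $\lceil2n/\eta^2\rceil$ such orders and give them equal demand. This number is polynomial because $\eps\ge1/p$. Apply Hoeffding's inequality and a union bound over at most $4^n$ pairs $(S,T)$. With probability at least $1-2^{-n}$, the sampled orders satisfy $M(S,T)\le2g(S,T)+\eta$ for all pairs. Proposition~\ref{p:alg} then gives the shares $(\eps^2/4-\eta)/2\ge\eps^2/9$ and $(4\eps/27-\eta)/2\ge\eps/14$.\qed

\section{Proof of Lemma~\ref{l:union}}\label{a:union}

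We use the inequality of \citet{Har}: for decreasing events determined by independent bits, the probability of the intersection is at least the product of the probabilities. The sets $A_j$ need not be monotone, but we show that they are nearly so.

Choose a map $\sigma:\Gamma\to[k]$ with $\sigma(b_j)=\sigma_j$ for all $j$. For each $b$, draw a bit $z_b$ with mean $1/k$ and an independent uniform $\xi'_b\in[k]\setminus\{\sigma(b)\}$. Set $\xi_b=\sigma(b)$ if $z_b=1$, and $\xi_b=\xi'_b$ otherwise. This gives $\xi$ the right distribution. We condition on $\xi'$ until the last step.

By induction on \eqref{e:region}, a region in $\CR_\ell$ is a union of \emph{terms}, each an intersection of at most $\ell-1$ pieces and at most one set $Z(\cdot,\cdot)$. Given $\xi'$, each piece is $\{z_b=1\}$, $\{z_b=0\}$, or empty. After empty terms are deleted, $A_j$ is thus a union of consistent conjunctions in the bits $(z,\zeta)$, each with at most $D$ negative literals.

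Let $A_j^d$ be the set of points that, for some term, satisfy all positive literals and violate at most $d$ negative ones. Then $A_j=A_j^0\subseteq\dots\subseteq A_j^D$, and $A_j^D$ is increasing. Also $\Pr[A_j^D]\le1/k$, since all terms contain the literal $z_{b_j}=1$ or all contain $\zeta_{b_j,\sigma_j}=1$. We claim that
\begin{equation}\label{e:flip}
\Pr[A_j^{d+1}]\le\Big(1+\frac D{k-1}\Big)\Pr[A_j^d].
\end{equation}

Fix a witnessing term for each point of $A_j^d$. Let $x\in A_j^{d+1}\setminus A_j^d$. Changing a suitable bit $z_b$ of $x$ from $1$ to $0$ gives a point $x'\in A_j^d$, and $\Pr[x]=\Pr[x']/(k-1)$. The fixed term of $x'$ must contain the literal $z_b=0$, for otherwise it would show that $x\in A_j^d$. So each $x'$ arises from at most $D$ points $x$, which proves \eqref{e:flip}.

For $0\le a\le1/k$, we have $1-a\ge\exp(-ka/(k-1))$. Harris's inequality, \eqref{e:flip}, and \eqref{e:k} now give
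\[
\Pr\Big[\text{no }A_j\text{ occurs}\Bigm|\xi'\Big]\ge\prod_j\big(1-\Pr[A_j^D\mid\xi']\big)\ge\exp\Big(-\rho^{-1}\sum_j\Pr[A_j\mid\xi']\Big).
\]
Averaging over $\xi'$ with Jensen's inequality proves the lemma.\qed

\section{Proof of Lemma~\ref{l:indep}}\label{a:indep}

Unfold $A$ into a forest whose nodes each carry a piece and a region. There are at most $D$ roots, each carrying the piece of $A$ and one of its regions. A node whose region is written as \eqref{e:region} has the children $(P_j,R_j)$, $j\in[J]$. Every path from a root has at most $D$ nodes. A node is \emph{live} at $\xi$ if all pieces on its path from the root, including its own, hold at $\xi$.

A root is live with probability $1/k$. Given that a node is live, a child's piece holds with probability $1$ if it already appears on the path, and with probability at most $1/k$ otherwise. The expected number of live children is thus at most $DW+K/k=DW+C$. Hence the expected number of live nodes is at most
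\[
\frac Dk\sum_{d=0}^{D-1}(DW+C)^d\le\frac Qk.
\]

Let $H(\xi)$ be the set of $\sigma$ such that $(b,\sigma)$ belongs to the set $I$ of a live node. Each node contributes at most one $\sigma$, so $\E|H(\xi)|\le Q/k$. Given $\xi$, the event $A$ depends only on the bits of $\zeta$ listed at live nodes. It is therefore independent of $\bigcup_{\sigma\in H\setminus H(\xi)}Z(b,\sigma)$, and
\[
\Pr[A\cap X\mid\xi]\le\Pr[A\mid\xi]\Pr[X]+|H(\xi)|\gamma/k.
\]
Taking expectations completes the proof.\qed

\section{Proof of Lemma~\ref{l:lc2}}\label{a:lc2}

\citet{HRT} proved that there are constants $B$ and $c>0$ for which the following problem is $\Sigma_2^p$-hard. The input is a 3-CNF formula in outer and inner variables, each occurring at most $B$ times. In the Yes case, some outer assignment $X^*$ leaves at least a fraction $c$ of the clauses false under every inner assignment. In the No case, every outer assignment extends to a satisfying assignment.

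We first make the formula regular. Delete unused variables, repeat literals so that each clause has exactly three, and take three copies of each clause. Then add tautologies $x\vee x\vee\neg x$ until every variable occurs exactly $9B$ times. The gap remains at least $c'=c/(3B)$.

Consider the label cover instance with clauses on the left, variables on the right, and one edge for each occurrence. A clause is labeled by one of its satisfying assignments, with duplicates to equalize the alphabets. A variable is labeled by a bit. In the Yes case, add the test that an outer variable is labeled according to $X^*$. The resulting two-prover game has value at most $1-c'/3$.

By the parallel repetition theorem of \citet{Raz}, the $d$-fold product of a game with value at most $1-c'/3$ and bounded answer sets has value at most $e^{-c''d}$, where $c''>0$ is a constant. Choose $d$ with $e^{-c''d}\le s$, and output the $d$-fold product of the label cover instance. Here $y$ is a $d$-tuple of variables, $\Gamma=\{0,1\}^d$, and $\alpha_y(b)$ is the substring of $b$ at the positions of outer variables.

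In the Yes case, a labeling that respects $X^*$ passes all the added tests, so its value is at most $s$. In the No case, a satisfying extension of $X$ gives a labeling of value $1$ that respects $X$. The left and right degrees are $3^d$ and $(9B)^d$, so $|Y|\le|U|$.\qed

\end{document}
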